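# The complexity of linearly constrained convex optimisation under every i.i.d. block sampling, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study separable convex programs with linear, possibly inconsistent, coupling constraints, where in each round only a random set of blocks can answer proximal queries. For every known i.i.d. sampling law under which each block has positive probability, we determine the dimension-free worst-case number of rounds. The bounds match up to a start-up term and a factor polylogarithmic in the time needed to sample all blocks. We assume a saddle point with a bounded multiplier, and either bounded domains or strong convexity. The optimal constant is given by the minimax error of estimating a sum of vectors from the terms that the sampling reveals. The upper bound comes from a multilevel accelerated method, and the lower bound holds for randomised methods. Neither pairwise inclusion probabilities nor the natural hitting-probability bound give the right constant in general.

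## 1 Introduction

This paper concerns the problem

$$
\min_{x\in\mathcal X}\ \Psi(x):=\sum_{i=1}^d\psi_i(x_i),\qquad \mathcal X:=\arg\min_x\|Ax-b\|,\qquad Ax=\sum_{i=1}^dA_ix_i, \tag{P}
$$

where each $\psi_i$ is proper, convex and lower semi-continuous. Agent $i$ holds $(\psi_i,A_i)$. A coordinator posts prices, and in each round a random set of agents responds. These sets are independent copies of a sampling $\mathcal I\subseteq[d]$, within which the agents may be arbitrarily correlated.

**Example 1 (Distribution grids).** In the pricing scheme of Staudigl and Jacquot [1], the system operator responds in every round, together with one of $p$ load aggregators chosen uniformly.

**Example 2 (Bilateral contracts).** There is one block for each pair among $n$ market participants. In each round a uniformly chosen participant is online, and all of its contracts respond.

Staudigl and Jacquot obtain the rate $O(1/k)$ for general samplings, and $O(1/k^2)$ for strongly convex problems under uniform samplings. The exponents are optimal. The effect of the sampling lies in the constants, which can be polynomially large in $d$. We ask for the best constant that any method can achieve under a given law.

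The answer comes from a problem involving no optimisation. Give each agent a vector, observe the vectors of the agents sampled during $m$ rounds, and estimate the sum of all $d$ vectors. Multiply the minimax root mean square error by $m+1$ and maximise over $m$. Up to logarithmic factors, this number is the leading constant in the complexity of (P).

### 1.1 Related methods

**Block coordinate primal-dual methods.** The method of [1] builds on Malitsky [2] and Luke and Malitsky [3]; see also [4]. Its treatment of general samplings, like that of [5], rests on expected separable overapproximation [6]. The sampling enters through the matrix $\Pi_{ij}=\mathbb P(i,j\in\mathcal I)$. This technique can exploit known sparsity of $A$, whereas our bounds are worst-case over matrices with given block norms.

**Accelerated variance reduction.** Katyusha [7] gains linearly from uniform mini-batches of size up to $\sqrt d$. Its loopless version [8] was extended to arbitrary samplings in [9]. We use the negative momentum of these methods, nested reference points as in [10], and the randomised debiasing of Rhee and Glynn [11]. Our outer loop consists of the regularisation reductions of [12, 13] and Nesterov's smoothing [14].

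**Lower complexity bounds.** Tight bounds are known when one component is queried at a time [15, 16] and for deterministic first-order methods [17]. The bounds of [18] for parallel stochastic optimisation depend on the depth and size of a dependency graph. We know of no earlier matching bounds for a general set-valued law. Our hard instance contains Nesterov's tridiagonal quadratic [19]. The passage to arbitrary randomised methods uses rotational invariance, in the spirit of [20].

**Estimation from samples.** Weighted estimation of a population total goes back at least to Horvitz and Thompson [21]. The worst-case error of such estimators under a known sampling law was studied by Chen, Valiant and Valiant [22] and by Brown-Cohen [23]. We use vector-valued versions of their risks.

### 1.2 Contribution

Let $T$ be the expected time until every block has been sampled, let $J=\lceil\log_2T\rceil+1$, and let $R$ bound a Lagrange multiplier. The estimation constants $\Gamma$ and $\Lambda$ are defined in (2). For every known i.i.d. sampling with positive marginals, we bound the number of rounds needed for accuracy $\varepsilon$ in the dimension-free query model of Section 2.3. All implied constants are absolute.

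(i) For convex blocks with bounded domains (Theorems 4 and 8),

$$
10^{-5}\,\frac{R\Gamma}{\varepsilon}-T\ \le\ N_{\mathcal C}(\varepsilon)\ \le\ O\!\Big(J^2\frac{R\Gamma}{\varepsilon}+JT\log\big(2+\tfrac{JR\Gamma}{\varepsilon}\big)\Big).
$$

(ii) For strongly convex blocks (Theorems 5 and 8),

$$
10^{-5}R\sqrt{\frac\Lambda\varepsilon}-T\ \le\ N_{\mathcal S}(\varepsilon)\ \le\ O\!\Big(J^{3/2}R\sqrt{\frac\Lambda\varepsilon}+JT\log\big(2+\tfrac{\Lambda R^2}{\varepsilon}\big)\Big).
$$

(iii) Two samplings with the same matrix $\Pi$ can have constants $\Lambda$ that differ by a factor of order $d$. The constant $\Lambda$ can also exceed the hitting-probability bound by a power of $T$ (Section 6).

### 1.3 Organisation of this paper

Section 2 sets up the model. Sections 3 and 4 present and analyse the algorithm. Section 5 proves the lower bounds, and Section 6 evaluates $\Lambda$ for concrete samplings. Two technical proofs are in the appendices.

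## 2 Preliminaries

### 2.1 Notation and block structure

All spaces are Euclidean, of arbitrary finite dimension, and $[d]=\{1,\dots,d\}$. Given positive numbers $c_i$ or $L_i$, we consider two classes of problems.

- The *convex class* $\mathcal C$: $\operatorname{dom}\psi_i$ lies in the unit ball and $\|A_i\|\le c_i$.
- The *strongly convex class* $\mathcal S$: $\psi_i$ is $1$-strongly convex and $\|A_i\|^2\le L_i$.

Other radii and moduli reduce to these by rescaling $x_i$. We write $L(S)=\sum_{i\in S}L_i$ and $\bar L=L([d])$.

### 2.2 On saddle points

The following is part of the definition of both classes.

**Assumption 1.** There are $x^*\in\mathcal X$ and $y^*$ with $\|y^*\|\le R$ such that $x^*$ minimises $\Psi+\langle y^*,A\,\cdot\rangle$.

Then $x^*$ solves (P), and $Ax^*$ is the projection of $b$ onto the range of $A$. We measure errors by

$$
\operatorname{gap}(x):=\Psi(x)-\Psi(x^*)+2R\|A(x-x^*)\|.
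$$

By Assumption 1, the gap dominates both $|\Psi(x)-\Psi(x^*)|$ and $R\|A(x-x^*)\|$.

### 2.3 Random sampling

Let $\iota_1,\iota_2,\dots$ be independent copies of $\mathcal I$, with $\pi_i=\mathbb P(i\in\mathcal I)>0$ for all $i$. Put $U_m=\iota_1\cup\dots\cup\iota_m$ and $U_0=\emptyset$. A union bound gives

$$
T:=\mathbb E\min\{m:U_m=[d]\}\le(2+\ln d)/\min_i\pi_i .
$$

A *query* to agent $i$ is a triple $(y,x',\eta)$ with $\eta\ge0$, and with $\eta>0$ in the class $\mathcal C$. The answer is $(x_i,A_ix_i)$, where

$$
x_i=\arg\min_x\Big\{\psi_i(x)+\langle y,A_ix\rangle+\frac\eta2\|x-x'\|^2\Big\}.
$$

A *method* knows $b$, the law of $\mathcal I$, the constants of the class and the target accuracy. In round $t$ it sees $\iota_t$ and sends a simultaneous batch of queries to the agents in $\iota_t$. Its queries and output are arbitrary randomised functions of its past observations. The batch size may be large, but must be bounded independently of the dimensions.

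We denote by $N_{\mathcal C}(\varepsilon)$ and $N_{\mathcal S}(\varepsilon)$ the least number of rounds in which some method achieves $\operatorname{gap}(x)\le\varepsilon$ with probability at least $1/2$ on every problem of the class.

### 2.4 Estimating a sum

An *$m$-round estimator* is a vector $w=w(\iota_1,\dots,\iota_m)\in\mathbb R^d$ supported on $U_m$. Its entries may be negative. For vectors $\xi_1,\dots,\xi_d$, define

$$
\operatorname{err}(w,\xi)=\mathbb E\Big\|\sum_i(1-w_i)\xi_i\Big\|^2 .
$$

The minimax risks for the two classes are

$$
\mathcal V_m=\min_w\max_{\|\xi_i\|\le c_i}\operatorname{err}(w,\xi),\qquad
\mathcal E_m=\min_w\max_{\sum_i\|\xi_i\|^2/L_i\le1}\operatorname{err}(w,\xi), \tag{1}
$$

and we set

$$
\Gamma=\max_{m\ge0}\,(m+1)\sqrt{\mathcal V_m},\qquad \Lambda=\max_{m\ge0}\,(m+1)^2\mathcal E_m. \tag{2}
$$

The minima in (1) exist by coercivity. The maxima in (2) exist because $\mathbb P(U_m\ne[d])$ decays exponentially.

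**Lemma 1.** *Each risk in (1) equals the maximum, over the corresponding families $\xi$, of*

$$
\mathbb E\operatorname{dist}^2\Big(\sum_i\xi_i,\ \operatorname{span}\{\xi_i:i\in U_m\}\Big).
$$

*Proof.* We have $\operatorname{err}(w,\xi)=\langle M(w),\Sigma\rangle$, where $M(w)=\mathbb E(\mathbf 1-w)(\mathbf 1-w)^\top$ and $\Sigma$ is the Gram matrix of $\xi$. This is convex in $w$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. Sion's minimax theorem exchanges the two optimisations. For fixed $\xi$, the best weights are those of the orthogonal projection. ∎

## 3 Multilevel block coordinate algorithm

Suppose for now that each $\psi_i$ is strongly convex, and let $x_i(y)$ be the answer to the query $(y,0,0)$. The negative dual function is

$$
F(y)=\langle b,y\rangle+\sum_if_i(y),\qquad f_i(y)=\max_x\{-\psi_i(x)-\langle y,A_ix\rangle\}.
$$

Here $\nabla f_i(y)=-A_ix_i(y)$. We assume that $\nabla f_i$ is $L_i$-Lipschitz, as it is in the class $\mathcal S$.

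The algorithm needs a number $\bar\Lambda$ and, for $0\le j<J$, a $(2^j-1)$-round estimator $w^j$ such that

$$
\operatorname{err}(w^j,\xi)\le4^{-j}\bar\Lambda\sum_i\|\xi_i\|^2/L_i\qquad\text{for all }\xi. \tag{3}
$$

By definition, $\bar\Lambda=\Lambda$ is possible. Since $w^0=0$, condition (3) implies $\bar L\le\bar\Lambda$.

The coordinator keeps reference prices $r^1,\dots,r^J$ and an estimate $\bar g^j$ of each $\nabla F(r^j)$. It can estimate the gradient at a new price $y$ at $J+1$ levels:

$$
g^j=\bar g^{j+1}+\sum_iw_i^j\big(\nabla f_i(y)-\nabla f_i(r^{j+1})\big)\quad(j<J),\qquad g^J=\nabla F(y). \tag{4}
$$

Every evaluation uses fresh rounds, and $g^J$ is obtained by waiting until all agents have appeared. Level $j$ thus takes at most $2^j$ rounds in expectation, with at most two queries per active agent and round.

Put $q_j=2^{-j}$ and $p_j=q_j+\dots+q_J$. For $\mu>0$, set

$$
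\Theta=576J\bar\Lambda+\mu,\qquad \rho=\tfrac12\min\big\{2^{-J},\sqrt{\mu/\Theta}\big\},\qquad \nu_j=\frac{(1+\rho)p_j-\rho}{J}.
$$

Note that $\nu_j\ge q_j/(2J)$ for $1\le j\le J$.

> **Algorithm 1** (reduces the function $F+\frac\mu2\|\cdot-y_c\|^2$, starting from $y_{\rm in}$).
>
> Set $z=r^0=\dots=r^J=y_{\rm in}$ and $\bar g^1=\dots=\bar g^J=\nabla F(y_{\rm in})$. Repeat $\lceil7/\rho\rceil$ times:
>
> 1. Set $y=\big(2\rho z+r^0+\sum_{j\ge1}\nu_jr^j\big)\big/\big(2\rho+1+\sum_{j\ge1}\nu_j\big)$.
> 2. Draw $\ell\in\{0,\dots,J\}$ with $\mathbb P(\ell=j)=q_j$ for $j\ge1$.
> 3. Using (4), set $G=g^0+\mu(y-y_c)+\mathbf 1_{\ell\ge1}(g^\ell-g^{\ell-1})/q_\ell$.
> 4. Update $z\leftarrow\big(z+2\rho(y-G/\mu)\big)/(1+2\rho)$ and $r^0\leftarrow y-G/\Theta$.
> 5. For $1\le j\le\ell$, update $r^j\leftarrow y$ and $\bar g^j\leftarrow g^\ell$.
>
> Return $r^0$.

The outer loop first lowers the regularisation, as in [12]. It then raises it again, as in [13], to obtain an accurate primal point.

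> **Algorithm 2.** Let $\mu_s=4^s\varepsilon/R^2$, and let $n\ge0$ be the least integer with $\mu_n\ge\bar L$.
>
> 1. Starting from $y=0$, apply Algorithm 1 successively to $F+\frac{\mu_s}2\|\cdot\|^2$ for $s=n,\dots,0$. Call the result $y_1$.
> 2. Let $F_0=F+\frac{\mu_0}2\|\cdot\|^2$. For $s=1,\dots,n$, put $F_s=F_{s-1}+\frac{\mu_s-\mu_{s-1}}2\|\cdot-y_s\|^2$, and obtain $y_{s+1}$ by applying Algorithm 1 to $F_s$ from $y_s$.
> 3. Collect and return $x=(x_i(y_{n+1}))_{i\in[d]}$.

**Remark 1 (Inconsistent constraints).** Every price is a linear combination of $b$ and vectors $A_ix_i$, with coefficients that do not depend on $b$. The answers depend only on the projection of the price onto the range of $A$. Replacing $b$ by $Ax^*$ therefore leaves the output unchanged, and in the analysis we may assume $b=Ax^*$.

**Remark 2.** We count rounds only. The optimal estimators depend on the sampling law and the class constants alone, but computing them may take time exponential in $d$. Any explicit estimators satisfying (3) can be used instead.

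## 4 Convergence analysis

### 4.1 Lyapunov function and key estimates

**Lemma 2.** *Assume (3). Let $f$ be the function $F+\frac\mu2\|\cdot-y_c\|^2$ minus its minimum value. The output of Algorithm 1 satisfies $\mathbb Ef(r^0)\le f(y_{\rm in})/100$. The expected number of rounds is $O(JT+J^{3/2}\sqrt{\bar\Lambda/\mu})$.*

*Proof.* Consider one iteration. Expectations are conditional on the past, and $^+$ marks updated quantities. For the analysis, imagine that all of $g^0,\dots,g^J$ are generated, independently of $\ell$.

*The gradient estimator.* Let $e^j=\bar g^j-\nabla F(r^j)$ for $1\le j\le J$, and let $e^{J+1}=0$. Define the stored and the fresh errors by

$$
\delta^j=e^j-e^{j+1},\qquad \zeta^j=g^j-\nabla F(y)-e^{j+1}.
$$

Then $\zeta^J=0$ and $g^j-g^{j-1}=\zeta^j-\zeta^{j-1}-\delta^j$. With

$$
D_j=\tfrac12\sum_i\|\nabla f_i(y)-\nabla f_i(r^j)\|^2/L_i,
$$

condition (3) gives

$$
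\mathbb E\|\zeta^{j-1}\|^2\le8\bar\Lambda q_j^2D_j\qquad(1\le j\le J). \tag{5}
$$

Given all the $g^j$, the mean of $G$ over $\ell$ telescopes to $\nabla f(y)$. Hence $G$ is unbiased, and its variance satisfies

$$
\sigma^2\le\sum_{j=1}^J\frac3{q_j}\Big(\mathbb E\|\zeta^j\|^2+\mathbb E\|\zeta^{j-1}\|^2+\|\delta^j\|^2\Big). \tag{6}
$$

Step 5 replaces $\delta^j$ by $0$ if $j<\ell$ and by $\zeta^j$ if $j=\ell$. It leaves $\delta^j$ unchanged if $j>\ell$. Since $\rho\le q_j/2$,

$$
(1+\rho)\mathbb E\|\delta^{j+}\|^2\le(1-q_j/2)\|\delta^j\|^2+2q_j\mathbb E\|\zeta^j\|^2. \tag{7}
$$

*The accelerated step.* Let $\bar y$ minimise $f$. Smoothness and convexity of the $f_i$ give

$$
f(y)\le f(r^j)+\langle\nabla f(y),y-r^j\rangle-D_j .
$$

Add these inequalities with weights $\nu_j$, the convexity inequality at $r^0$ with weight $1$, and the strong convexity inequality at $\bar y$ with weight $2\rho$. By Step 1,

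$$
\begin{aligned}
(1+\rho)\Big(1+\frac1J\sum_{j\ge1}p_j\Big)f(y)\le{}&f(r^0)+\sum_{j\ge1}\nu_j\big(f(r^j)-D_j\big)\\
&+2\rho\langle\nabla f(y),z-\bar y\rangle-\rho\mu\|y-\bar y\|^2 .
\end{aligned} \tag{8}
$$

The point $z^+$ minimises $\frac\mu2\|\cdot-z\|^2+2\rho\langle G,\cdot\rangle+\rho\mu\|\cdot-y\|^2$. Comparing with $\bar y$, and using Young's inequality and $4\rho^2\le\mu/\Theta$, we get

$$
2\rho\langle G,z-\bar y\rangle-\rho\mu\|y-\bar y\|^2\le\frac{\|G\|^2}{2\Theta}+\frac\mu2\|z-\bar y\|^2-(1+\rho)\frac\mu2\|z^+-\bar y\|^2. \tag{9}
$$

Because $f$ is $\Theta$-smooth,

$$
\mathbb Ef(r^{0+})\le f(y)+\big(\sigma^2-\|\nabla f(y)\|^2\big)/(2\Theta). \tag{10}
$$

For $j\ge1$ we have $\mathbb Ef(r^{j+})=p_jf(y)+(1-p_j)f(r^j)$ and $\nu_j+(1+\rho)(1-p_j)/J=1/J$. Thus (8)–(10) show that

$$
W=f(r^0)+\frac1J\sum_{j\ge1}f(r^j)+\frac\mu2\|z-\bar y\|^2
$$

satisfies

$$
(1+\rho)\mathbb EW^+\le W-\sum_{j\ge1}\frac{q_j}{2J}D_j+\frac{2\sigma^2}\Theta. \tag{11}
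$$

*The Lyapunov function.* Set $V=W+\frac{12}\Theta\sum_{j\ge1}q_j^{-2}\|\delta^j\|^2$. When (6), (7) and (11) are combined, the terms $\|\delta^j\|^2$ cancel:

$$
\begin{aligned}
(1+\rho)\mathbb EV^+-V&\le\sum_{j\ge1}\Big(\frac{30\,\mathbb E\|\zeta^j\|^2+6\,\mathbb E\|\zeta^{j-1}\|^2}{\Theta q_j}-\frac{q_j}{2J}D_j\Big)\\
&\le\sum_{j\ge1}\Big(\frac{288\bar\Lambda}\Theta-\frac1{2J}\Big)q_jD_j\le0 .
\end{aligned}
$$

The second inequality uses $\zeta^J=0$, the monotonicity of $q_j$, and (5).

Initially $V\le3f(y_{\rm in})$. Since $\rho\le1/4$, we have $(1+\rho)^{7/\rho}\ge300$, which proves the first claim. The initialisation takes $T$ rounds in expectation, and an iteration takes at most $\sum_jq_j(2^j+2^{j-1})=3J/2$. Finally, $1/\rho=O(T+\sqrt{J\bar\Lambda/\mu})$. ∎

**Lemma 3.** *Assume (3). Suppose that $b=Ax^\circ$ with $x^\circ\in\operatorname{dom}\Psi$, and that $F(y^\circ)\le\inf F+\varepsilon$ for some $\|y^\circ\|\le R$. Then Algorithm 2 returns $x$ with*

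$$
\mathbb E\big[\Psi(x)-\Psi(x^\circ)+2R\|Ax-b\|\big]\le4\varepsilon .
$$

*Its expected number of rounds is $O\big(J^{3/2}R\sqrt{\bar\Lambda/\varepsilon}+JT\log(2+\bar\Lambda R^2/\varepsilon)\big)$.*

*Proof.* The count of rounds follows by summing the bound of Lemma 2 over the $2n+1$ calls.

We claim that stage $s$ of Step 1 starts with expected suboptimality at most $4^{s+1}\varepsilon$. For $s=n$, smoothness gives $F(0)-\inf F\le2\varepsilon+\bar LR^2\le4^{n+1}\varepsilon$. The minimum value at stage $s$ lies between $\inf F$ and $\inf F+\varepsilon+4^s\varepsilon/2$. Hence, for $s\ge1$, stage $s-1$ starts with expected suboptimality at most

$$
4^{s+1}\varepsilon/100+\varepsilon+4^s\varepsilon/2\le4^s\varepsilon .
$$

This proves the claim, and so $\mathbb E[F_0(y_1)-\min F_0]\le\Delta:=\varepsilon/25$.

In Step 2 we have $F_s(y_s)-\min F_s\le F_{s-1}(y_s)-\min F_{s-1}$. Therefore $\mathbb E[F_s(y_{s+1})-\min F_s]\le100^{-s}\Delta$. Strong convexity of $F_s$ and $2\mu_n$-smoothness of $F_n$ then give, in the $L^2$ norm,

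$$
\mu_s\|y_{s+1}-y_s\|_{L^2}\le4\sqrt2\cdot5^{1-s}\sqrt{\mu_0\Delta},\qquad \|\nabla F_n(y_{n+1})\|_{L^2}\le2\sqrt{\mu_0\Delta}.
$$

Write $y=y_{n+1}$. From $\nabla F_0(y)=\nabla F_n(y)-\sum_{s}(\mu_s-\mu_{s-1})(y-y_s)$ we obtain

$$
\|\nabla F_0(y)\|\le\|\nabla F_n(y)\|+\sum_{s=1}^n\mu_s\|y_{s+1}-y_s\|.
$$

Consequently $\mathbb E\|\nabla F_0(y)\|^2\le100\mu_0\Delta=4\mu_0\varepsilon$.

The output satisfies $F(y)=-\Psi(x)-\langle y,Ax-b\rangle$ and $\nabla F(y)=b-Ax$. Hence

$$
\Psi(x)+\frac{\|Ax-b\|^2}{2\mu_0}+F_0(y)=\frac{\|\nabla F_0(y)\|^2}{2\mu_0}.
$$

To conclude, use $F_0(y)\ge-\Psi(x^\circ)$ and $2R\|Ax-b\|\le\|Ax-b\|^2/(2\mu_0)+2\varepsilon$. ∎

### 4.2 The convex case

**Theorem 4.** *For every i.i.d. sampling with positive marginals and every $\varepsilon>0$,*

$$
N_{\mathcal C}(\varepsilon)=O\big(J^2R\Gamma/\varepsilon+JT\log(2+JR\Gamma/\varepsilon)\big).
$$

*Proof.* For $j<J$, let $w^j$ attain $\mathcal V_{2^j-1}$. The semidefinite program $\max\{\langle M(w^j),\Sigma\rangle:\Sigma\succeq0,\ \Sigma_{ii}\le c_i^2\}$ is strictly feasible. By duality there is $Q^j\in\mathbb R^d_+$ with

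$$
M(w^j)\preceq\operatorname{diag}(Q^j),\qquad\sum_ic_i^2Q_i^j=\mathcal V_{2^j-1}\le4^{-j}\Gamma^2 .
$$

Put $Q=\sum_{j<J}4^jQ^j$. Its entries are positive because $M(w^0)=\mathbf 1\mathbf 1^\top$. Define

$$
\bar\Lambda=J\Gamma^2/(2\varepsilon),\qquad L_i=\bar\Lambda/Q_i,\qquad\eta_i=c_i^2/L_i .
$$

Then (3) holds and $\sum_i\eta_i\le2\varepsilon$.

Run Algorithm 2 on $\tilde\psi_i=\psi_i+\frac{\eta_i}2\|\cdot\|^2$, using the queries $(y,0,\eta_i)$. The corresponding gradients $\nabla\tilde f_i$ are $L_i$-Lipschitz, and $\Psi\le\tilde\Psi\le\Psi+\varepsilon$. By Remark 1 we may take $b=Ax^*$, so that

$$
\tilde F(y^*)\le-\Psi(x^*)\le\inf\tilde F+\varepsilon .
$$

Lemma 3 now gives $\mathbb E\operatorname{gap}(x)\le5\varepsilon$. Replace $\varepsilon$ by $\varepsilon/20$, and stop the method after four times the bound on its expected number of rounds. By Markov's inequality it succeeds with probability at least $1/2$. ∎

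### 4.3 The strongly convex case

**Theorem 5.** *For every i.i.d. sampling with positive marginals and every $\varepsilon>0$,*

$$
N_{\mathcal S}(\varepsilon)=O\big(J^{3/2}R\sqrt{\Lambda/\varepsilon}+JT\log(2+\Lambda R^2/\varepsilon)\big).
$$

*Proof.* By Remark 1, Lemma 3 applies with $\bar\Lambda=\Lambda$ and $(x^\circ,y^\circ)=(x^*,y^*)$. Conclude by Markov's inequality as above. ∎

## 5 Lower complexity bounds

We first turn a hard estimation problem into a direction that takes a long time to learn. We then show that learning its $\ell$-th tensor power takes about $\ell$ times as long. Finally, we build a problem whose solution consists of these tensor powers.

### 5.1 Hiding a direction

The waiting times in this section are first times at which $U_t$ enters an increasing family of sets. By independence, such a time satisfies $\mathbb P(\tau>t+t')\le\mathbb P(\tau>t)\mathbb P(\tau>t')$. Summing over pairs and over triples of non-negative integers gives

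$$
\mathbb E\tau^2\le2(\mathbb E\tau)^2,\qquad\mathbb E\tau^3\le6(\mathbb E\tau)^3. \tag{12}
$$

**Lemma 6.** *For each of the two classes there are a Euclidean space $E$, a unit vector $e\in E$, vectors $\varphi_i\in E$ with $\alpha_i:=\langle\varphi_i,e\rangle\ge0$, and a number $\kappa>0$ with the following properties. If*

$$
\tau=\min\big\{t:\operatorname{dist}^2(e,\operatorname{span}\{\varphi_i:i\in U_t\})<1/3\big\},
$$

*then $\mathbb E\tau\le T$, and*

- *for $\mathcal C$: $\ \|\varphi_i\|\le c_i/2$, $\ \sum_i\varphi_i=\kappa e$, and $\kappa\,\mathbb E\tau\ge\Gamma/40$;*
- *for $\mathcal S$: $\ \|\varphi_i\|\le\sqrt{L_i}/2$, $\ \sum_i\alpha_i\varphi_i=\kappa^2e$, and $\kappa\,\mathbb E\tau\ge\sqrt\Lambda/40$.*

*Proof. Step 1: choosing a threshold.* Let $K$ denote $\Gamma$ or $\sqrt\Lambda$. Take a maximiser $m$ in (2) and a maximising family $\xi$ from Lemma 1. Put

$$
g=\sum_i\xi_i,\qquad d_t=\operatorname{dist}(g,\operatorname{span}\{\xi_i:i\in U_t\}),\qquad\tau_s=\min\{t:d_t<s\}.
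$$

Let $H=\sup_{s>0}s\,\mathbb E\tau_s$, which is at most $\|g\|T$. By (12) and Markov's inequality,

$$
\frac{K^2}{(m+1)^2}=\mathbb Ed_m^2\le\int_0^\infty2s\min\Big\{1,\frac{6H^3}{s^3(m+1)^3}\Big\}ds\le\frac{10H^2}{(m+1)^2}.
$$

So some $s\in(0,\|g\|]$ has $s\,\mathbb E\tau_s\ge K/4$. Fix $\tau_*=\tau_s$.

For the class $\mathcal S$ we make one adjustment. Replace by zero every $\xi_i$ with $s\|\xi_i\|>2L_i$. These vectors have total norm at most $\frac s2\sum_i\|\xi_i\|^2/L_i\le s/2$. Redefine $g$ and $d_t$ accordingly, and then halve $s$. This ensures $s\|\xi_i\|\le L_i$ for all $i$.

In both classes we now have $s\le\|g\|$, $\ s\,\mathbb E\tau_*\ge K/8$, and $d_t\ge s$ for $t<\tau_*$.

*Step 2: shrinking the sum.* Let $\hat g=g/\|g\|$. Let $B$ multiply $\hat g$ by $s/\|g\|$ and fix its orthogonal complement. The vectors $\chi_i=B\xi_i$ satisfy $\|\chi_i\|\le\|\xi_i\|$ and $\sum_i\chi_i=s\hat g$.

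For $t<\tau_*$, let $r$ be the component of $g$ orthogonal to all $\xi_i$ with $i\in U_t$. Then $B^{-1}r$ is orthogonal to the corresponding $\chi_i$. Its component along $\hat g$ is $d_t^2/s\ge d_t$, and the remainder has norm at most $d_t$. Rescaling it gives a vector $v$ with

$$
\langle v,\hat g\rangle=1,\qquad\|v\|^2\le2,\qquad v\perp\chi_i\quad(i\in U_t). \tag{13}
$$

*Step 3: adding a coordinate.* Prepend one coordinate to the space, and let $e=(1,0)$.

For $\mathcal C$, put $\vartheta_i=c_i/\sum_jc_j$ and

$$
\varphi_i=\tfrac15\big(s\vartheta_i,\ \chi_i-s\vartheta_i\hat g\big),\qquad\kappa=s/5 .
$$

Since $s\le\sum_jc_j$, we have $s\vartheta_i\le c_i$. The norm bound and the formula for $\sum_i\varphi_i$ follow.

For $\mathcal S$, choose a unit vector $\vartheta\in\mathbb R^d$ with $\|\xi_i\|/\sqrt{L_i}\le\vartheta_i\le\sqrt{L_i}/s$. This is possible: the intervals are nonempty, the vector of lower endpoints has norm at most $1$, and that of upper endpoints has norm $\sqrt{\bar L}/s\ge1$. With the convention $0/0=0$, put

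$$
\varphi_i=\tfrac15\big(s\vartheta_i,\ \chi_i/\vartheta_i-s\vartheta_i\hat g\big),\qquad\kappa=s/5 .
$$

Then $\|\varphi_i\|^2\le L_i/5$ and $\sum_i\alpha_i\varphi_i=\kappa^2e$.

In both cases, (13) shows that $(1,v)$ is orthogonal to $\varphi_i$ for all $i\in U_t$. It has squared norm at most $3$ and inner product $1$ with $e$. Hence $\tau\ge\tau_*$. Finally, $e$ lies in the span of all the $\varphi_i$, so $\mathbb E\tau\le T$. ∎

### 5.2 A direct product estimate

Call $\varphi_{i_1}\otimes\dots\otimes\varphi_{i_\ell}$ a *word available at time $k$* if there are rounds $1\le s_1<\dots<s_\ell\le k$ with $i_l\in\iota_{s_l}$ for all $l$. The empty word $1\in E^{\otimes0}=\mathbb R$ is always available. Let $\mathcal W_k$ be the span of the words available at time $k$.

Put $t_0=0$. Let $t_j$ be the first $t>t_{j-1}$ such that the vectors $\varphi_i$ sampled in rounds $t_{j-1}+1,\dots,t$ span a subspace at squared distance less than $1/3$ from $e$. The increments $t_j-t_{j-1}$ are independent copies of $\tau$.

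**Lemma 7.** *If $t_n>k$, then $\operatorname{dist}^2(e^{\otimes\ell},\mathcal W_k)\ge1-3n/\ell$ for every $\ell\ge1$.*

*Proof.* Let $P_j$ be the orthogonal projector onto the span of the $\varphi_i$ sampled strictly between rounds $t_{j-1}$ and $t_j$. By the definition of $t_j$, we have $\|(I-P_j)e\|^2\ge1/3$.

For positions $0=l_0<l_1<\dots<l_n\le\ell$, define a tensor product of projectors $\mathsf Q_{l_1\dots l_n}$ on $E^{\otimes\ell}$. It acts as $I-P_j$ at position $l_j$, as $P_j$ strictly between $l_{j-1}$ and $l_j$, and as the identity after $l_n$.

Suppose two tuples first differ in their $j$-th entry. At the smaller of these two entries, one projector acts as $P_j$ and the other as $I-P_j$. The projectors are therefore mutually orthogonal, and their sum $\mathsf Q$ is an orthogonal projector.

We claim that $\mathsf Q$ annihilates every available word of length $\ell$. Suppose that $\mathsf Q_{l_1\dots l_n}$ does not annihilate a word with rounds $s_1<\dots<s_\ell\le k$, and put $s_0=0$. If $s_{l_{j-1}}\ge t_{j-1}$, then $s_{l_j}>t_{j-1}$. The letter at position $l_j$ is not in the range of $P_j$, so $s_{l_j}\ge t_j$. By induction $s_{l_n}\ge t_n>k$, a contradiction.

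Words of different lengths are orthogonal, so the squared distance is at least

$$
\|\mathsf Qe^{\otimes\ell}\|^2=\sum_{l_1<\dots<l_n\le\ell}\ \prod_{j=1}^n\|P_je\|^{2(l_j-l_{j-1}-1)}\,\|(I-P_j)e\|^2 .
$$

This is the probability that a sum of $n$ independent geometric variables, each of mean at most $3$, does not exceed $\ell$. Markov's inequality completes the proof. ∎

### 5.3 The hard instances

**Theorem 8.** *For every i.i.d. sampling with positive marginals and every $\varepsilon>0$,*

$$
N_{\mathcal C}(\varepsilon)\ge10^{-5}R\Gamma/\varepsilon-T,\qquad N_{\mathcal S}(\varepsilon)\ge10^{-5}R\sqrt{\Lambda/\varepsilon}-T .
$$

*Proof.* Fix a method with $k$ rounds, and take the objects of Lemma 6. Put

$$
n=20+\lfloor2k/\mathbb E\tau\rfloor,\qquad N=12n\le240(k+T)/\mathbb E\tau .
$$

*The matrices.* Every block and the constraint space are copies of the truncated Fock space $\mathcal H=\bigoplus_{\ell=0}^{N-1}E^{\otimes\ell}$. Words of length $N$ or more are discarded. Define

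$$
(A_ix)_\ell=\alpha_ix_\ell-x_{\ell-1}\otimes\varphi_i,\qquad x_{-1}=0 .
$$

Then $\|A_i\|\le2\|\varphi_i\|$, as the class requires. The adjoint is

$$
(A_i^\top y)_\ell=\alpha_iy_\ell-(I\otimes\varphi_i^\top)y_{\ell+1},\qquad y_N=0 .
$$

Apart from multiples of the identity, $A_i$ appends the letter $\varphi_i$ and $A_i^\top$ removes a letter. Hence

$$
A_i^\top\mathcal W_t\subseteq\mathcal W_t\ \text{ for all }i,\qquad A_i\mathcal W_{t-1}\subseteq\mathcal W_t\ \text{ for }i\in\iota_t. \tag{14}
$$

Let $u=\sum_\ell e^{\otimes\ell}$ and $p=\sum_\ell(N-\ell)e^{\otimes\ell}$. Then

$$
\|u\|^2=N,\qquad\|p\|\le N^{3/2},\qquad A_i^\top p=\alpha_iu .
$$

Whenever $\sum_i\gamma_i\varphi_i$ is a multiple of $e$, the sum $\sum_i\gamma_iA_iu$ telescopes to a multiple of the empty word. In both instances below we take $b=Ax^*$, which therefore lies in $\mathcal W_0$.

*The convex instance.* Let $\psi_i$ be the indicator of the unit ball, $x_i^*=u/\sqrt N$ and $y^*=0$. For $x\in\operatorname{dom}\Psi$, testing the residual against $p$ gives

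$$
\operatorname{gap}(x)\ge\frac{2R}N\sum_i\alpha_i\langle x_i^*,x_i^*-x_i\rangle\ge\frac RN\sum_i\alpha_i\|x_i-x_i^*\|^2,\qquad\sum_i\alpha_i=\kappa. \tag{15}
$$

*The strongly convex instance.* Let $\psi_i=\frac12\|\cdot\|^2$, $y^*=-RN^{-3/2}p$ and $x_i^*=-A_i^\top y^*=RN^{-3/2}\alpha_iu$. Assumption 1 holds, and

$$
\operatorname{gap}(x)\ge\tfrac12\|x-x^*\|^2,\qquad\|x^*\|=R\kappa/N. \tag{16}
$$

*What the method can reach.* We have $n\,\mathbb E\tau\ge2k$. By (12) and Chebyshev's inequality, $\mathbb P(t_n\le k)\le4/n\le1/5$. When $t_n>k$, Lemma 7 applied to the levels $6n\le\ell<12n$ gives

$$
\operatorname{dist}^2(u,\mathcal W_k)\ge3n=\|u\|^2/4 .
$$

Now enlarge and randomly rotate the instance as in Appendix A. This preserves the class and the relations (15) and (16). By (14) and Lemma 11, with probability at least $7/10$ the output satisfies

$$
\|x_i-x_i^*\|^2\ge\|x_i^*\|^2/8\qquad\text{for all }i .
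$$

By averaging, the same probability bound holds for some fixed choice of rotations.

On this event the gap is at least $R\kappa/(8N)$ in the convex case and at least $(R\kappa/(4N))^2$ in the strongly convex case. Moreover $\kappa/N\ge K/(9600(k+T))$, with $K=\Gamma$ and $K=\sqrt\Lambda$ respectively. If the method succeeds with probability at least $1/2$, then $\varepsilon$ is at least this lower bound on the gap. Rearranging proves the theorem. ∎

**Remark 3 (Finite sums).** The bounds for $\mathcal S$ also hold for minimising a sum of $L_i$-smooth convex functions from sampled gradients, given a minimiser of norm at most $R$. Step 1 of Algorithm 2 gives the upper bound. For the lower bound, the strongly convex instance has $F(y)-\min F=\frac12\sum_i\|A_i^\top y+x_i^*\|^2$. The proof of Lemma 11 applies equally to the vectors $-A_i^\top y$ formed from an output $y$.

## 6 Application to activation patterns

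We now evaluate $\Lambda$. For nonempty $S\subseteq[d]$, let

$$
H_1(S)=\mathbb P(S\cap\iota_1\ne\emptyset),\qquad H_2(S)=\mathbb P(S\cap\iota_1\cap\iota_2\ne\emptyset),
$$

and define

$$
\Lambda_1=\max_S\frac{L(S)}{H_1(S)^2},\qquad\Lambda_2=\max_S\frac{L(S)}{H_2(S)} .
$$

**Proposition 9.** *For every sampling with positive marginals, $\Lambda_1/8\le\Lambda\le16\Lambda_2$.*

*Proof.* Take the scalars $\xi_i=L_i\mathbf 1_{i\in S}/\sqrt{L(S)}$ in Lemma 1. This gives $\mathcal E_m\ge L(S)(1-H_1(S))^m$. The choice $m=\lfloor1/(2H_1(S))\rfloor$ proves the first inequality.

For the second, give agent $i$ the supply $L_i$. Give each outcome $(\iota,\iota')$ of two rounds the capacity $\Lambda_2\mathbb P(\iota,\iota')$, and connect it to the agents in $\iota\cap\iota'$. The max-flow min-cut theorem yields functions $v_i(\iota,\iota')\ge0$, vanishing unless $i\in\iota\cap\iota'$, with

$$
\mathbb Ev_i=1,\qquad\sum_iL_iv_i\le\Lambda_2 .
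$$

By the Cauchy–Schwarz inequality, $\mathbb E\|\sum_iv_i\xi_i\|^2\le\Lambda_2\sum_i\|\xi_i\|^2/L_i$. The same bound holds for the doubly centred part in Hoeffding's decomposition,

$$
v^\circ=v-\mathbb E[v\mid\iota]-\mathbb E[v\mid\iota']+\mathbf 1 .
$$

For $m\ge1$, set $w=\mathbf 1-m^{-2}\sum_{s,t=1}^mv^\circ(\iota_s,\iota_{m+t})$. If $i\notin U_{2m}$, every term has $v_i^\circ=1$, so $w_i=0$. The $m^2$ terms are uncorrelated, so $\mathcal E_{2m}\le\Lambda_2/m^2$. Since $\mathcal E_m$ is non-increasing and $\mathcal E_0=\bar L\le\Lambda_2$, the claim follows. ∎

For comparison, consider a uniform sampling with marginal $\pi$, matrices $A_i=I$ and $1$-strongly convex blocks. The accelerated guarantee of [1] is then governed by the reciprocal of its step-size parameter $\alpha$, namely $\lambda_{\max}(\Pi)/\pi^3$, in place of $\Lambda$.

**Example 3 (Negative correlation).** Suppose $\Pi_{ij}\le\pi_i\pi_j$ for $i\ne j$. The second moment method gives $H_2(S)\ge a/(1+a)$ with $a=\sum_{i\in S}\pi_i^2$. By Proposition 9,

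$$
\Lambda\asymp\bar L+\max_iL_i/\pi_i^2 .
$$

This covers single-block, independent and fixed-size uniform samplings, and recovers the mini-batch scaling of [7]. In Example 1 it gives $\Lambda\asymp L_0+p^2\max_aL_a$, where $0$ is the operator and $a$ ranges over the aggregators.

**Example 4 (Bilateral contracts).** In Example 2 with $L_i=1$, we have $H_2(S)\ge2|S|/n^2$. Hence $\Lambda\asymp n^2\asymp d$, the same order as under full participation, although only a fraction $2/n$ of the blocks is active. In contrast, $\lambda_{\max}(\Pi)/\pi^3=n^2(n-1)/4$.

**Example 5 (The matrix $\Pi$ does not determine the complexity).** Let $L_i=1$ and $\delta=d^{-1/2}$. The first sampling activates all blocks with probability $\delta$, and otherwise activates each block independently with probability $\delta$. It dominates an independent sampling, so Proposition 9 and Example 3 give $\Lambda\le32d$. Its marginal is $\pi\le2\delta$ and its pair probability is $\pi'\ge\max\{\delta,\pi^2\}$.

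The second sampling is empty with probability $1-\pi^2/\pi'$, and otherwise activates each block independently with probability $\pi'/\pi$. It has the same matrix $\Pi$, but $H_1([d])\le4\delta$ and so $\Lambda\ge d^2/128$.

For both samplings $J=O(\log d)$. For small $\varepsilon$, any bound on $N_{\mathcal S}(\varepsilon)$ that depends on the sampling only through $\Pi$ is therefore too large for the first sampling by a factor of order at least $\sqrt d/\log^{3/2}d$.

The constant $\Lambda_1$ corresponds to a chain in which each link is held by a set $S$ and is passed as soon as $S$ is hit. Such chains do not suffice for Theorem 8.

**Proposition 10.** *There are samplings with $L_i=1$ and arbitrarily large $T$ for which $\Lambda\ge T^{0.3}\Lambda_1$.*

The proof is in Appendix B.

## 7 Conclusion

Under any known i.i.d. sampling with positive marginals, the complexity of (P) in the classes $\mathcal C$ and $\mathcal S$ is governed by how quickly the sampling allows a sum to be estimated. Our leading terms differ by factors $J^2$ and $J^{3/2}$, and we do not know whether these can be removed. It also remains open whether the same bounds can be attained without knowing the sampling law.

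## Appendix A Random rotations

Let $\hat A_i$ and $\hat b\in\mathcal W_0$ be the data of either instance in Theorem 8. Fix a unit vector $a\in\mathbb R^M$, and let $O_0,\dots,O_d$ be independent Haar-distributed orthogonal maps of $\mathcal H\otimes\mathbb R^M$. The enlarged instance has

$$
A_i=O_0(\hat A_i\otimes I)O_i^\top,\qquad b=O_0(\hat b\otimes a),
$$

and the same rotation-invariant formulas for $\psi_i$. Its saddle point is given by $x_i^*=O_i(\hat x_i^*\otimes a)$ and $y^*=O_0(\hat y^*\otimes a)$.

**Lemma 11.** *Fix a method with $k$ rounds. If $M$ is large enough, then with probability at least $9/10$ its output satisfies*

$$
\|x_i-O_i(v\otimes a)\|^2\ge\tfrac12\operatorname{dist}^2(v,\mathcal W_k)\qquad\text{for all }i\in[d],\ v\in\mathcal H .
$$

*Proof.* Let $Q$ bound the total number of queries; it does not depend on $M$. The answer to $(y,x',\eta)$ is determined by $A_i^\top y$, $A_iA_i^\top y$ and $A_ix'$. To compute these, we first evaluate $O_0^\top y$ and $O_i^\top x'$ for all queries of the round. We then apply the unrotated matrices, and finally apply $O_0$ or $O_i$. After the last round we also evaluate each $O_i^\top x_i$.

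Reveal the rotations only as these evaluations require. At any moment, $O_j$ is known on a subspace $X_j$ and is conditionally uniform among its orthogonal extensions. Evaluating $O_j$ at a vector adds that vector to $X_j$. Evaluating $O_j^\top$ produces an element of $X_j$ plus a multiple of a uniform unit vector in $X_j^\perp$. That unit vector can be generated by projecting and normalising a fresh standard Gaussian vector.

At most $2Q+d$ Gaussian vectors are needed. Draw them in advance, view them as matrices with $M$ columns, and let $Z\subseteq\mathbb R^M$ be the span of all their rows. The space $\mathcal H\otimes Z$ contains these vectors and is invariant under every $\hat A_i\otimes I$ and its adjoint. By (14) and induction, after round $t$ every $X_j$ is contained in

$$
\mathcal W_t\otimes a+\mathcal H\otimes Z .
$$

Each $O_i^\top x_i$ lies in this space for $t=k$. The orthogonal projector onto $\mathcal W_k^\perp\otimes Z^\perp$ annihilates that space. Therefore

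$$
\|O_i^\top x_i-v\otimes a\|\ge\operatorname{dist}(v,\mathcal W_k)\operatorname{dist}(a,Z).
$$

The subspace $Z$ is uniformly distributed, of dimension at most $(2Q+d)\dim\mathcal H$. If $M$ is twenty times this number, Markov's inequality gives $\operatorname{dist}^2(a,Z)\ge1/2$ with probability at least $9/10$. ∎

## Appendix B Proof of Proposition 10

Index the blocks by $x\in\{\pm1\}^n$, so that $d=2^n$, and let $\delta=4/7$. Draw $a\in\{0,\pm1\}^n$ with independent entries, each equal to $+1$ and to $-1$ with probability $\delta/2$. Activate the blocks that agree with all nonzero entries of $a$.

*Hitting probabilities.* We show $H_1(S)\ge\sqrt{|S|/d}$ by induction on $n$, the case $n=0$ being trivial. Let $u^2\ge v^2$ be the densities of the two sections of $S$ along the last coordinate. Conditioning on $a_n$ gives

$$
H_1(S)\ge\tfrac57u+\tfrac27v\ge\sqrt{(u^2+v^2)/2}.
$$

The last inequality holds at $v=0$ and at $v=u$, and hence in between by convexity. Thus $\Lambda_1\le d$.

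*Estimation risk.* Fix a large integer $\ell$, put $m=\lfloor\delta^\ell\binom{2\ell}\ell\rfloor$, and let $n\to\infty$. With $\tilde x=x/\sqrt n$, define

$$
\xi_x=\bigoplus_{k=0}^m2^{-(k+1)/2}\,\tilde x^{\otimes k\ell}.
$$

These vectors have norm at most $1$. In their mean $\bar\xi$, every component with $k\ge1$ tends to zero in norm.

Let $a^1,\dots,a^m$ be the first $m$ draws, and put $v_j=\sqrt n\,a^j/\|a^j\|^2$. The Gram matrix of the $v_j$ tends to $\delta^{-1}I$ in probability. Set

$$
r=\bigoplus_{k=0}^m(-1)^k2^{(k+1)/2}\sum_{K\subseteq[m],\,|K|=k}\operatorname{Sym}\Big(\bigotimes_{j\in K}v_j^{\otimes\ell}\Big),
$$

where $\operatorname{Sym}$ is the orthogonal projector onto symmetric tensors. Then

$$
\langle r,\xi_x\rangle=\prod_{j=1}^m\big(1-\langle v_j,\tilde x\rangle^\ell\big),
$$

which vanishes for $x\in U_m$. Since $(k\ell)!/(\ell!)^k\ge\binom{2\ell}\ell^{k-1}$ for $k\ge1$, we have, in probability,

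$$
\|r\|^2\to\sum_{k=0}^m2^{k+1}\binom mk\delta^{-k\ell}\frac{(\ell!)^k}{(k\ell)!}\le2+m\delta^{-\ell}\sum_{k\ge1}\frac{2^{k+1}}{k!}<15\,m\delta^{-\ell}.
$$

Also $\langle r,\bar\xi\rangle\to1$ in probability. For large $n$, Lemma 1 applied to the family $\xi_x/\sqrt d$ therefore gives $\mathcal E_m\ge d\,\delta^\ell/(16m)$.

*The time to sample all blocks.* Modify the sampling by activating all blocks with probability $1/(2m)$. This does not increase $\Lambda_1$, and it reduces $\mathcal E_m$ by at most a factor of two. For large $n$ it gives $m\le T\le2m$. Hence

$$
\Lambda/\Lambda_1\ge m\delta^\ell/32=(64/49)^{\ell-o(\ell)},\qquad T=(16/7)^{\ell-o(\ell)}.
$$

Since $\ln(64/49)/\ln(16/7)>0.32$, the proposition follows for large $\ell$. ∎
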